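# Adaptive Metropolis Does Not Collapse: A Dynamical System View

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Metropolis algorithm tunes its proposal to the empirical covariance of its own past. Its convergence theory relies on a safeguard that keeps this covariance away from singular matrices. Vihola (2011) asked whether the algorithm can collapse without the safeguard, and obtained results in dimension one. We treat every dimension by regarding collapse as a vanishing step size. For every positive continuous target, bounded empirical second moments rule out collapse and imply consistency. For a large class of non-convex targets no stability hypothesis is needed: the covariance converges to that of the target, the last iterate converges in total variation, and ergodic averages obey the central limit theorem of the ideally tuned chain.

## 1 Introduction

A random-walk Metropolis sampler for a density $\pi=e^{-f}$ on $\mathbb R^d$ works well only if its proposal has roughly the shape of $\pi$. The *Adaptive Metropolis* (AM) algorithm of Haario, Saksman and Tamminen [12] learns this shape while it runs. It proposes from
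$$\mathcal N\big(X_n,\ \theta^2(S_n+\varepsilon I)\big),$$
where $S_n$ is the running covariance of the iterates. The term $\varepsilon I$ prevents a feedback loop in which a narrow proposal produces a narrow sample, and hence a still narrower proposal. It also breaks affine invariance and asks the user for a length scale, which is what adaptation was meant to supply.

Whether one may take $\varepsilon=0$ is the title question of Vihola [19]. To our knowledge it has remained open even for the standard Gaussian in the plane. There are two obstacles.

- The covariance may degenerate in some directions only. The target is then far from flat on the scale of the proposal, and most proposals may be rejected.
- The drift inequalities that bound $S_n$ from above require a bound on $S_n$ from below [17]. A lower bound, in turn, requires that the chain keep moving, which is unclear without an upper bound.

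**§ Contributions and Approaches.** The mechanism behind our results is the following.

> (⋆) In a direction where the proposal is small, the chain follows a diffusion, and this diffusion makes the proposal grow again.

**Theorem (Informal).** *Run AM with $\varepsilon=0$, in any dimension and from any initial state. If $\pi$ is positive and continuous and the empirical second moments stay bounded, then $S_n$ does not collapse and the sampler is consistent. If $\nabla f$ grows at most polynomially and $\pi$ satisfies a Poincaré inequality, or a weak form of one, then the moments do stay bounded, $S_n\to\operatorname{Cov}(\pi)$ almost surely, and $\operatorname{law}(X_n)\to\pi$.*

Our argument has parallels with the analysis of vanishing-step Langevin schemes by Karimi, Hsieh and Krause [14]. They couple a scheme synchronously to a *Picard process*, show that its law tracks a diffusion over finite windows, and reduce convergence to a second-moment bound. We adapt this last reduction to a step size that the algorithm chooses for itself.

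1. We show, with no stability assumption, that AM is an asymptotic pseudotrajectory of Metropolis chains with frozen covariance.
2. A Picard process identifies the motion in a collapsing direction as a time-changed Brownian motion. Singular covariances are therefore repelling.
3. We obtain stability from a volume-preserving property of the adaptation, which holds however degenerate $S_n$ is.

**§ Related work.** Convergence of AM is known with a regularized covariance [12, 17], with reprojections [2], and with a fixed component in the proposal [3, 19]. For the algorithm without safeguards, Vihola [19] analyzes a flat target, proves non-collapse when $d=1$ and $f$ is uniformly continuous, and proves a law of large numbers for the univariate Laplace law. Section 5.4 gives a closer comparison.

## 2 The Adaptive Metropolis Recursion

We use the formulation of [19] with the weights $1/n$ of the original algorithm. Fix $\theta>0$, a point $X_1=M_1=x_1$ and a matrix $S_1\succ0$. Let $W_n$ be standard Gaussian vectors and $U_n$ uniform variables on $[0,1]$, all independent, and let $(\mathcal F_n)$ be their filtration. Propose $X'=X_n+\theta S_n^{1/2}W_{n+1}$. Set $X_{n+1}=X'$ if $U_{n+1}\le\pi(X')/\pi(X_n)$, and $X_{n+1}=X_n$ otherwise. Then update
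$$
\begin{aligned}
(n+1)M_{n+1}&=nM_n+X_{n+1},\\
(n+1)S_{n+1}&=nS_n+(X_{n+1}-M_n)(X_{n+1}-M_n)^\top .
\end{aligned}\tag{AM}
$$
The initial matrix contributes only $S_1/n$ to $S_n$, so it gives no protection against collapse. Our unconditional result covers the following targets, among others.

**Example 1.** *Log-concave targets:* $f$ is convex and grows at most polynomially. Gaussian and Laplace laws are of this kind. □

**Example 2.** *Dissipative non-convex targets:* $f\in C^2$, $\nabla f$ grows at most polynomially, and $\liminf_{|x|\to\infty}\langle x,\nabla f(x)\rangle/|x|>0$. This includes all finite mixtures of nondegenerate Gaussians. □

**Example 3.** *Twisted Gaussians:* $\pi$ is the image of the standard Gaussian under a polynomial bijection with polynomial inverse. The banana-shaped benchmarks of [12] have this form. □

## 3 Technique Overview: Collapse as a Vanishing Step Size

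Write $q_S$ for the density of $\mathcal N(0,\theta^2S)$ and $P_S$ for the Metropolis kernel with this increment law.

**§ Adaptation and Uniform Mixing.** The usual approach requires that the kernels $P_{S_n}$ change slowly and that their mixing times remain under control [15]. The second requirement fails as $S$ becomes singular. That approach therefore has to exclude collapse at the outset.

**§ Asymptotic Pseudotrajectories.** Pseudotrajectories [7, 14] separate the description of finite windows from any claim about mixing. We use the following version.

**Definition 1.** The process $(X_n,S_n)$ is an *asymptotic pseudotrajectory* of the family $(P_S)$ if, for every $\ell$, the total variation distance between $\operatorname{law}(X_{n+1},\dots,X_{n+\ell}\mid\mathcal F_n)$ and the law of $\ell$ steps of $P_{S_n}$ from $X_n$ tends to zero almost surely.

Total variation is the Wasserstein distance for the discrete metric. We choose it because it is unchanged when a collapsing direction is magnified.

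**§ The Determinant.** Measure displacements in units of the current covariance:
$$z_n=|S_n^{-1/2}(X_n-M_n)|,\qquad \zeta_n=|S_n^{-1/2}(X_{n+1}-M_n)|.$$
The matrices $nS_n$ increase, and the rank-one update gives
$$\det S_{2n}=2^{-d}\det S_n\prod_{j=n}^{2n-1}\Big(1+\frac{\zeta_j^2}{j}\Big).\tag{1}$$
The determinant thus grows if the chain is often many step lengths from its running mean. A single diffusing coordinate is enough to make this happen.

**§ Framework overview.** We proceed in three stages.

1. Pseudotrajectories and the Picard process show that small determinants grow (Theorems 1 and 2).
2. Convergence then reduces to stability (Theorem 3).
3. A bound on the joint law of position and adaptation (Theorem 4) leads to unconditional convergence (Theorem 5).

## 4 The Dynamics of Adaptive Metropolis

We write $B_R$ for the closed centered ball, with $B_\infty=\mathbb R^d$, and $\|\mu-\nu\|_{\rm TV}=\sup_B|\mu(B)-\nu(B)|$. Matrix norms are operator norms. Constants $C$ are deterministic and may change from line to line.

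### 4.1 Assumptions on the Target

**Assumption 1.** $\pi=e^{-f}$ is a probability density and $f:\mathbb R^d\to\mathbb R$ is continuous.

This is assumed throughout. The next assumption is used only where stated.

**Assumption 2.** There are $K,t_0\ge1$ such that, for all $x,y$, all $t\ge t_0$ and all bounded Lipschitz $\varphi$:

- (a) $|f(x)-f(y)|\le K(1+|x|+|y|)^K|x-y|$;
- (b) $\pi(|x|>t^K)\le e^{-t}$;
- (c) $\operatorname{Var}_\pi\varphi\le t^K\int|\nabla\varphi|^2d\pi+e^{-t}\|\varphi\|_\infty^2$.

Condition (c) is a weak Poincaré inequality in the sense of [16]. An ordinary Poincaré inequality implies (c). It also implies exponential tails [11], and hence (b).

### 4.2 From Adaptive to Frozen: Pseudotrajectories

**Theorem 1.** *Almost surely, $z_n\le n^{2/5}$ for all large $n$. On the event $\{z_n\le n^{2/5}\}$, for $1\le\ell\le n^{1/20}$, the law of $(X_{n+1},\dots,X_{n+\ell})$ given $\mathcal F_n$ is within total variation $Cn^{-1/10}$ of the law of $\ell$ steps of $P_{S_n}$ from $X_n$. Here $C$ depends only on $d$ and $\theta$. In particular, AM is an asymptotic pseudotrajectory of $(P_S)$.*

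The reason is that a large displacement inflates the unit in which the next one is measured. Complete proofs for this section are in Appendix A.

### 4.3 From Frozen to Diffusive: Singular Covariances Repel

**§ Step 1: The Picard Process.** Let $(Y_k)_{k\ge0}$ be the $P_S$-chain started at $x$ and driven by $(W_k,U_k)$. Let $\lambda$ be the smallest eigenvalue of $S$, with unit eigenvector $e$. We take one Picard step from the constant path in the coordinate $e\cdot Y$.

Precisely, let $\bar Y$ be the Metropolis chain from $x$ that uses the same $U_k$ and the increments $\theta S^{1/2}W_k^\perp$, where $W_k^\perp=W_k-(e\cdot W_k)e$. Let $\bar a_k\in\{0,1\}$ be its acceptance decisions. The *Picard process* is
$$\hat Y_k=\bar Y_k+\theta\sqrt\lambda\sum_{j\le k}\bar a_j\,(e\cdot W_j)\,e.\tag{2}$$
Its $e$-coordinate is a Brownian motion read on an independent clock. Comparing $Y$ with $\hat Y$ gives the next estimate.

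**Lemma 1.** *Let $N_\ell$ be the number of moves that $Y$ accepts in $\ell$ steps. Let $\mathcal G_R$ be the event that $x$ and the first $\ell$ proposals lie in $B_R$, and put $\omega_R(\rho)=\sup\{|f(y)-f(y')|:y\in B_R,\ |y-y'|\le\rho\}$. For every interval $I$ and every $N\ge1$,*
$$\mathbb P(e\cdot Y_\ell\in I,\ N_\ell\ge N,\ \mathcal G_R)\le\frac{|I|}{\theta\sqrt{\lambda N}}+\theta\ell\lambda^{1/4}+2\ell\,\omega_R(\lambda^{1/4}).$$

**§ Step 2: Dispersion.** Put $\kappa=\sqrt{8(d+2)}$ and $J=4\kappa+2$. Call a tuple $(R,R',\Lambda,\ell,\lambda_0)$ *dispersive* if
$$\mathbb P(Y_1,\dots,Y_\ell\in B_{R'},\ e\cdot Y_\ell\in I)\le\tfrac1{10}$$
whenever $x\in B_R$, $\|S\|\le\Lambda$, $0<\lambda\le\lambda_0$ and $|I|=J\sqrt\lambda$.

**Lemma 2.** *Let $R,\Lambda\ge2$.*

*(i) There is a dispersive tuple $(R,\infty,\Lambda,\ell,\lambda_0)$.*

*(ii) Under Assumption 2(a), there is a dispersive tuple $(R,R,\Lambda,\ell,\lambda_0)$ with $\ell\le(R\Lambda)^C$ and $\lambda_0=(R\Lambda)^{-C}$, where $C$ does not depend on $R$ or $\Lambda$.*

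**§ Step 3: Repulsion.** Theorem 1 transfers dispersion to the adaptive chain, and (1) converts it into growth.

**Theorem 2.** *For each large $n\in\{2^j\}$ fix a deterministic dispersive tuple $(R,R',\Lambda,\ell,\lambda_0)$ with $\ell\le n^{1/20}$. Almost surely the following holds for all large $n\in\{2^j\}$. If $\|S_k\|\le\Lambda$ for $n\le k\le2n$, and at least $n/2$ indices $k\in[n,2n-\ell]$ satisfy*
$$X_k\in B_R,\qquad X_{k+1},\dots,X_{k+\ell}\in B_{R'},\tag{3}$$
*then*
$$\det S_{2n}\ge\min\{2\det S_n,\ (\lambda_0/2)^d\}.\tag{4}$$

## 5 Convergence without Regularization

### 5.1 From Pseudotrajectories to Convergence

The stability condition that we need is the pathwise analogue of the one in [14]:
$$\sup_n\frac1n\sum_{k\le n}|X_k|^2<\infty.\tag{5}$$
It is necessary for the empirical measure $\mu_n=\frac1n\sum_{k\le n}\delta_{X_k}$ to converge in the 2-Wasserstein distance.

**Theorem 3.** *Let $\varphi$ be bounded and measurable. Almost surely on the event (5), we have $\inf_n\lambda_{\min}(S_n)>0$, $\mu_n(\varphi)\to\pi(\varphi)$, and $\mu_n\to\pi$ in the $p$-Wasserstein distance for $1\le p<2$. If (5) holds almost surely and the laws of $X_n$ are tight, then $\|\operatorname{law}(X_n)-\pi\|_{\rm TV}\to0$.*

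*Proof.* Fix an integer $H\ge1$ and work on the event that the supremum in (5) is at most $H$. Then $|M_n|^2\le H$ and $\|S_n\|\le\Lambda:=\|S_1\|+4H$. For $R^2=8H$, at most $n/4$ indices $k\le2n$ have $X_k\notin B_R$.

By Lemma 2(i) and Theorem 2, (4) holds for all large dyadic $n$ with a fixed $\lambda_0$. So $\det S_n$ is bounded below along dyadic times. For $n\le k\le2n$,
$$\lambda_{\min}(S_k)\ge\Lambda^{1-d}\det S_k\ge2^{-d}\Lambda^{1-d}\det S_n,\tag{6}$$
which proves non-collapse. By a countable decomposition, we may now suppose that all $S_n$ lie in a deterministic compact set $\mathcal K$ of positive definite matrices.

A Metropolis chain with positive target and proposal densities converges in total variation from every point [18]. Hence $\|P_S^\ell(x,\cdot)-\pi\|_{\rm TV}$ decreases to zero. This quantity is continuous in $(x,S)$. Indeed, if $r$ is the rejection probability and $\nu$ the accepted part of $P_S(x,\cdot)$, then
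$$P_S^\ell(x,\cdot)=r^\ell\delta_x+\sum_{j=1}^\ell r^{j-1}\nu P_S^{\ell-j}.$$
The number $r$ is continuous in $(x,S)$. The sum has a density that is $L^1$-continuous in $(x,S)$, by Assumption 1 and (A.1) below. By Dini's theorem the convergence is uniform on compact sets.

Given $\delta>0$, take $R$ with $H/R^2\le\delta$, and then $\ell$ such that the distance is at most $\delta$ on $B_R\times\mathcal K$. For $|\varphi|\le1$, Theorem 1 gives
$$|\mathbb E[\varphi(X_{k+\ell})\mid\mathcal F_k]-\pi(\varphi)|\le2\delta+Ck^{-1/10}\tag{7}$$
whenever $X_k\in B_R$, $S_k\in\mathcal K$ and $z_k\le k^{2/5}$. The remaining indices have upper density at most $\delta$. The concentration bound (A.2) now yields $\limsup|\mu_n(\varphi)-\pi(\varphi)|\le4\delta$.

A countable family of test functions gives weak convergence, and (5) upgrades it to Wasserstein convergence for $p<2$. Under the last hypothesis of the theorem, $R$ and $\mathcal K$ can be chosen so that the conditions for (7) hold with probability at least $1-\delta$ for all large $k$. Taking expectations, and then the supremum over $\varphi$, completes the proof. ∎

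### 5.2 Stability of Adaptive Metropolis

The Metropolis step preserves $\pi$ for each value of the adapted parameters. The adaptation step preserves Lebesgue measure in the variables $(nM_n,nS_n)$ for each position. Together they preserve the product measure. This controls the position without any lower bound on $S_n$. Put $D=d+d(d+1)/2$.

**Theorem 4.** *For every $\delta>0$ there are constants $n_0,C$ and an event $E\in\mathcal F_{n_0}$ with $\mathbb P(E)\ge1-\delta$ such that, for all $n\ge n_0$, $r>0$ and Borel sets $B$,*
$$\mathbb P\big(E,\ X_{n+1}\in B,\ |M_n|+\|S_n\|\le r\big)\le C(nr)^D\pi(B).$$

Under Assumption 2, this confines $X_n$ to a ball of polylogarithmic radius. Theorem 2, applied with growing windows, then bounds $S_n^{-1}$ polylogarithmically. In that range the frozen chains mix within the windows allowed by Theorem 1. We arrive at our main result, which is proved together with Theorem 4 in Appendix B.

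**Theorem 5.** *Let Assumption 2 hold, and let $m$ and $\Sigma$ be the mean and covariance of $\pi$. For every $d$, $\theta$, $x_1$ and $S_1\succ0$:*

*(i) For each measurable $\varphi$ of polynomial growth there is $C$ such that, almost surely,*
$$|\mu_n(\varphi)-\pi(\varphi)|+|M_n-m|+\|S_n-\Sigma\|=O\big(n^{-1/2}(\log n)^C\big).$$

*(ii) $\|\operatorname{law}(X_n)-\pi\|_{\rm TV}\to0$.*

*(iii) For bounded measurable $\varphi$ with $\pi(\varphi)=0$,*
$$\sqrt n\,\mu_n(\varphi)\Rightarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\pi(\varphi^2)+2\sum_{j\ge1}\pi(\varphi P_\Sigma^j\varphi)<\infty .$$

The variance in (iii) is that of a Metropolis chain that is given $\Sigma$ in advance.

### 5.3 Examples of Admissible Targets

**Proposition 1.** *Examples 1–3 satisfy Assumptions 1 and 2, so Theorem 5 applies to them.*

### 5.4 Comparison to Earlier Results

| | Safeguard | Dimension | Targets with a law of large numbers |
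|---|---|---|---|
| Haario et al. [12] | $\varepsilon I$ | any | bounded density, bounded support |
| Saksman and Vihola [17] | $\varepsilon I$ | any | super-exponential tails, regular contours |
| Vihola [19] | fixed proposal component | any | super-exponential tails, regular contours |
| Vihola [19] | none | 1 | Laplace |
| This work | none | any | Assumption 2, or Assumption 1 with (5) |

**§ Guarantees.** Besides removing the safeguard, Theorem 5 needs neither super-exponential tails nor a condition on the level sets of $\pi$. It does require polynomial growth of the gradient, which [17] does not.

**§ Techniques.** The reduction of convergence to stability in Theorem 3 is modeled on [14], which builds on [7]. Here the growth of the determinant takes the place of the abstract limit-set theorem. The diffusion limit of small-step Metropolis chains goes back to [10], and the comparison with frozen kernels to [12, 15].

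The closest precursor of Lemma 1 is Vihola's one-dimensional argument, which compares AM with a random walk when $S_n$ is small. The process (2) makes that comparison in one coordinate while the others keep their full Metropolis dynamics.

Appendix B uses the martingale method of [2], the positivity of Gaussian Metropolis kernels [5], and weak Poincaré inequalities as in [1, 16]. Product invariant measures for a position and its accumulated history occur for self-repelling diffusions [6]. We do not know of an earlier use of this structure to stabilize AM.

## 6 Concluding Remarks

Treating collapse as a vanishing step size has two consequences for adaptive sampling.

- **The safeguard can be removed.** Under Assumption 2, the affine-invariant algorithm learns the true covariance and loses nothing in asymptotic variance.
- **Collapse requires instability.** For any positive continuous target, it can occur only if the empirical second moments are unbounded.

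Our results concern the original weights $1/n$ and densities that are positive everywhere. We do not treat the faster-forgetting weights also considered in [19], or targets with hard constraints. For polynomial tails we obtain only the conditional Theorem 3.

## A Proofs for Section 4

We use two elementary bounds. The first is
$$\Delta(S,S'):=\sup_x\|P_S(x,\cdot)-P_{S'}(x,\cdot)\|_{\rm TV}\le\|q_S-q_{S'}\|_{\rm TV}\le C\|S^{-1/2}S'S^{-1/2}-I\|.\tag{A.1}$$
Its first inequality follows by coupling the proposals. The second follows from Pinsker's inequality when the last norm is at most $1/2$, and is trivial otherwise.

Next, let $\xi_k$ be $\mathcal F_{k+\ell}$-measurable with $|\xi_k|\le1$. For a sum over at most $n$ consecutive indices,
$$\mathbb P\Big(\Big|\sum_k\big(\xi_k-\mathbb E[\xi_k\mid\mathcal F_k]\big)\Big|>\ell\sqrt n\log n\Big)\le2\ell e^{-(\log n)^2/8}.\tag{A.2}$$
This is Azuma's inequality applied to each residue class modulo $\ell$. For $\ell\le n$ the bound is summable in $n$, so Borel–Cantelli applies even if $\xi_k$ and $\ell$ depend on $n$.

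### A.1 Proof of Theorem 1

We have $\zeta_n\le z_n+\theta|W_{n+1}|$. Since $X_{n+1}-M_{n+1}=\frac n{n+1}(X_{n+1}-M_n)$, the Sherman–Morrison formula gives
$$z_{n+1}^2=\frac n{n+1}\,\frac{\zeta_n^2}{1+\zeta_n^2/n}.$$
Thus $z_{n+1}\le g_n(\zeta_n)\le\zeta_n$, where $g_n(t)=t(1+t^2/n)^{-1/2}$. Both $g_n(t)$ and $t-g_n(t)$ increase with $t$. For $b_n=n^{2/5}$ we have $b_n-g_n(b_n)\sim n^{1/5}/2$.

Almost surely $\theta|W_{n+1}|\le\log n$ for large $n$. If $z_n+\log n\le b_n$, then $z_{n+1}\le b_n$. Otherwise, for large $n$,
$$z_{n+1}\le z_n+\log n-\big(b_n-g_n(b_n)\big)\le z_n-1.$$
So eventually $z_{n+1}\le\max\{z_n-1,b_n\}$. As $b_n$ increases, the first claim follows.

Now suppose $z_n\le n^{2/5}$. Let $\mathcal W_n$ be the event that $\theta|W_k|\le n^{1/5}$ for $n<k\le n+\ell$. It is independent of $\mathcal F_n$, and $\mathbb P(\mathcal W_n^c)\le\theta^2d\ell n^{-2/5}$. On $\mathcal W_n$ we have $\zeta_k\le2n^{2/5}$ for $n\le k<n+\ell$. Since $(X_{k+1}-M_k)(X_{k+1}-M_k)^\top\preceq\zeta_k^2S_k$,
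$$(1-n^{-1})S_k\preceq S_{k+1}\preceq(1+4n^{-1/5})S_k.$$
Iterating, and summing the increments of $M_k$, we get for $n\le k\le n+\ell$
$$\|S_n^{-1/2}S_kS_n^{-1/2}-I\|\le C\ell n^{-1/5},\qquad|S_n^{-1/2}(M_k-M_n)|\le C\ell n^{-3/5}.\tag{A.3}$$

Couple the adaptive and frozen chains maximally at each step until they differ. By (A.1) and (A.3), the conditional probability that they differ within $\ell$ steps is at most
$$\sum_{k=n}^{n+\ell-1}\mathbb E[\Delta(S_n,S_k)\mid\mathcal F_n]\le\ell\big(C\ell n^{-1/5}+\mathbb P(\mathcal W_n^c)\big)\le Cn^{-1/10}.\qquad∎$$

### A.2 Proof of Lemma 1

The processes $Y$ and $\hat Y$ agree as long as $Y$ and $\bar Y$ make the same acceptance decisions. Put $T_k=\theta\sqrt\lambda\sum_{j\le k}|e\cdot W_j|$. By Markov's inequality, $\mathbb P(T_\ell>\lambda^{1/4})\le\theta\ell\lambda^{1/4}$.

Consider the event that the decisions agree before step $k$, that $T_k\le\lambda^{1/4}$, and that $x$ and the first $k$ proposals of $Y$ lie in $B_R$. On this event, $Y_{k-1}$ and its proposal are within $\lambda^{1/4}$ of $\bar Y_{k-1}$ and its proposal, respectively. The function $t\mapsto\min(1,e^{-t})$ is 1-Lipschitz, so the two acceptance probabilities differ by at most $2\omega_R(\lambda^{1/4})$. The event and both probabilities are independent of $U_k$. Summing over $k$,
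$$\mathbb P(\mathcal G_R,\ \text{one of the first }\ell\text{ decisions differs})\le\theta\ell\lambda^{1/4}+2\ell\,\omega_R(\lambda^{1/4}).$$

The decisions $\bar a_j$ depend only on the variables $(W_i^\perp,U_i)$. Given these, $e\cdot\hat Y_\ell$ is Gaussian with variance $\theta^2\lambda\sum_{j\le\ell}\bar a_j$. If the sum is at least $N$, this Gaussian falls in $I$ with probability at most $|I|/(\theta\sqrt{\lambda N})$. ∎

### A.3 Proof of Lemma 2

Fix an integer $N$ with $J/(\theta\sqrt N)\le1/40$.

(i) On each ball, the acceptance probability is bounded below uniformly in $\|S\|\le\Lambda$, as one sees from the proposals with $|W|\le1$. So the time of the first acceptance is tight, uniformly over such $S$ and over starting points in the ball. The first $k$ proposals lie within $\theta\sqrt\Lambda\sum_{j\le k}|W_j|$ of the start, so the first accepted point is uniformly tight too.

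By induction and the strong Markov property, the time of the $N$th acceptance is uniformly tight. Choose $\ell$ with $\mathbb P(N_\ell<N)\le1/40$. Next choose $R''$ with $\mathbb P(\mathcal G_{R''}^c)\le1/40$. Finally choose $\lambda_0$ so that the last two terms of Lemma 1, with radius $R''$, total at most $1/40$. The four contributions add up to $1/10$.

(ii) Let $G=CR^K\ge1$ be a Lipschitz constant of $f$ on $B_{R+1}$. From a point of $B_R$, a proposal with $\theta\sqrt\Lambda|W|\le1/G$ is accepted with probability at least $1/\mathrm e$. The acceptance probability on $B_R$ is therefore at least
$$a=(R\Lambda)^{-C}.\tag{A.4}$$
The expected number of steps taken from $B_R$ up to the $N$th acceptance is at most $N/a$. With $\ell=\lceil40N/a\rceil$, this gives $\mathbb P(Y_1,\dots,Y_\ell\in B_R,\ N_\ell<N)\le1/40$.

Outside an event of probability at most $1/40$, we have $\max_{k\le\ell}|W_k|^2\le40d\ell$. A path that stays in $B_R$ then has all its proposals in $B_{R''}$, where $R''=R+\theta\sqrt{40d\ell\Lambda}$. By Assumption 2(a), $\omega_{R''}(\rho)\le(R\Lambda)^C\rho$ for $\rho\le1$. We conclude as in (i), taking for $\lambda_0$ a sufficiently large negative power of $R\Lambda$. ∎

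### A.4 Proof of Theorem 2

For $k\in[n,2n-\ell]$, let $\xi_k$ be the indicator that (3) holds together with
$$z_k\le k^{2/5},\qquad\|S_k\|\le\Lambda,\qquad\lambda_{\min}(S_k)\le\lambda_0,\qquad\zeta_{k+\ell-1}<\kappa.$$
It is $\mathcal F_{k+\ell}$-measurable. Let $\lambda$ be the smallest eigenvalue of $S_k$, with unit eigenvector $e$. If $n$ is large, $\xi_k=1$ and $\mathcal W_k$ occurs, then (A.3) gives
$$|e\cdot(X_{k+\ell}-M_k)|\le\kappa\,(e^\top S_{k+\ell-1}e)^{1/2}+|e\cdot(M_{k+\ell-1}-M_k)|\le(2\kappa+1)\sqrt\lambda.$$
So $e\cdot X_{k+\ell}$ lies in an $\mathcal F_k$-measurable interval of length $J\sqrt\lambda$. By Theorem 1 and dispersiveness,
$$\mathbb E[\xi_k\mid\mathcal F_k]\le\tfrac1{10}+Cn^{-1/10}\le\tfrac18.$$
By (A.2), almost surely $\sum_k\xi_k\le n/4$ for all large dyadic $n$.

Suppose that the hypotheses hold at such an $n$ and that $\det S_{2n}<(\lambda_0/2)^d$. For $k\in[n,2n]$ we have $S_k\preceq2S_{2n}$, so $\lambda_{\min}(S_k)\le\lambda_0$. Also $z_k\le k^{2/5}$ once $n$ is large. Hence at least $n/4$ of the indices satisfying (3) have $\zeta_{k+\ell-1}\ge\kappa$.

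The product in (1) is then at least $(1+\kappa^2/(2n))^{n/4}$, which tends to $\exp(d+2)>2^{d+1}$. Thus $\det S_{2n}\ge2\det S_n$ for large $n$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 4

Put $A_n=(nM_n,nS_n)$. It takes values in the open set $\mathcal A\subset\mathbb R^D$ of pairs consisting of a vector and a positive definite matrix. Let $\mathfrak m=\pi\otimes\mathrm{Leb}$.

**§ Propagation.** Let $E\in\mathcal F_n$, and suppose that the law of $(X_n,A_n)$ restricted to $E$ is at most $C\mathfrak m$. The transition to $(X_{n+1},A_n)$ fixes $A_n$ and applies a $\pi$-invariant kernel to the position. It preserves $\mathfrak m$ on $\mathbb R^d\times\mathcal A$, so the restricted law of $(X_{n+1},A_n)$ is also at most $C\mathfrak m$.

The transition from there to $(X_{n+1},A_{n+1})$ is the map
$$(x,b,Q)\mapsto\big(x,\ b+x,\ Q+(x-b/n)(x-b/n)^\top\big).$$
This is a bijection of $\mathbb R^d\times\mathbb R^D$ that fixes $x$ and has Jacobian one, so it preserves $\mathfrak m$ as well. The bound therefore holds at all later times with the same constant.

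The constraint $|M_n|+\|S_n\|\le r$ confines $A_n$ to a set of volume at most a constant times $(nr)^D$. It remains to establish the bound $C\mathfrak m$ at one time $n_0$.

**§ Initialization.** Almost surely infinitely many moves are accepted. Otherwise $X_n$ is eventually constant and $S_n$ is bounded. The conditional acceptance probabilities are then bounded below, contradicting the conditional Borel–Cantelli lemma. Choose $n_0$ so that, with probability at least $1-\delta/2$, at least $d+2$ moves have been accepted by time $n_0$.

Fix a pattern of $s\ge d+2$ acceptances, at times $t_1+1<\dots<t_s+1\le n_0$. On this event the accepted points have a joint density. So do the vectors $v_j=X_{t_j+1}-M_{t_j}$, which are obtained from them by a triangular affine bijection.

While the chain stays at its $j$th accepted point, its displacement from $M_k$ is $(t_j/k)v_j$. Therefore
$$(X_{n_0}-M_{n_0},\ M_{n_0},\ n_0S_{n_0})=\Big(\beta v_s,\ x_1+\sum_j\alpha_jv_j,\ S_1+\sum_jw_jv_jv_j^\top\Big),$$
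where $\beta,\alpha_j,w_j>0$ depend only on the pattern.

Suppose that a covector $(a,b,Q)$, with $Q$ symmetric, annihilates the differential of this map. Then $b+2Q(w_jv_j/\alpha_j)=0$ for all $j<s$. For almost every $(v_j)$ the points $w_jv_j/\alpha_j$, $j<s$, affinely span $\mathbb R^d$. This forces $b=0$ and $Q=0$, and then $a=0$. The map is thus a submersion almost everywhere, so it preserves absolute continuity.

Summing over patterns, the law of $(X_{n_0},A_{n_0})$ on the event of at least $d+2$ acceptances has a density $h$ with respect to $\mathfrak m$. Let $E$ be the intersection of this event with $\{h(X_{n_0},A_{n_0})\le C\}$, for a large $C$. ∎

### B.2 Mixing of the Frozen Chains

From now on Assumption 2 holds. We write $\mathsf L_n$ for a quantity $(\log n)^C$ whose deterministic exponent may change from line to line.

**Lemma 3.** *For every $c\ge1$ there are integers $\ell_n\le\mathsf L_n$, tending to infinity, such that for large $n$ we have $\|P_S^{\ell_n}(x,\cdot)-\pi\|_{\rm TV}\le n^{-2}$ whenever*
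$$|x|,\ \|S\|,\ \|S^{-1}\|\le(\log n)^c,\qquad\pi(x)\ge n^{-c}.\tag{B.1}$$

*Proof.* The Dirichlet form of $P_S$ is
$$\mathcal E(\varphi)=\tfrac12\iint k(x,y)(\varphi(y)-\varphi(x))^2dx\,dy,\qquad k(x,y)=q_S(y-x)\min\{\pi(x),\pi(y)\}.$$
Both factors of $k$ are positive semidefinite kernels. Rejections contribute a nonnegative multiplication operator. So $0\le P_S\le I$ on $L^2(\pi)$, and consequently $\operatorname{Var}_\pi(P_S\varphi)\le\operatorname{Var}_\pi\varphi-\mathcal E(\varphi)$.

Put $t=(\log n)^2$ and $R=t^K$. Let $G=CR^K\ge1$ be a Lipschitz constant of $f$ on $B_{R+1}$, and put $r=\min\{1/G,\theta(\log n)^{-c/2}\}$. Then $1/r\le\mathsf L_n$. Moreover $k(x,y)\ge\pi(x)/\mathsf L_n$ for $x\in B_R$ and $|y-x|\le r$.

Let $|\varphi|\le1$, and let $\varphi_r$ be its convolution with a standard mollifier supported in $B_r$. By Cauchy–Schwarz,
$$|\varphi(x)-\varphi_r(x)|^2+r^2|\nabla\varphi_r(x)|^2\le Cr^{-d}\int_{|y-x|\le r}(\varphi(y)-\varphi(x))^2dy.$$
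The $\pi$-integral of the right side over $B_R$ is at most $\mathsf L_n\mathcal E(\varphi)$. Over $B_R^c$ it is at most $Ce^{-t}$, by Assumption 2(b). Applying Assumption 2(c) to $\varphi_r$, we obtain
$$\operatorname{Var}_\pi\varphi\le2\operatorname{Var}_\pi\varphi_r+2\pi(|\varphi-\varphi_r|^2)\le\Gamma\big(\mathcal E(\varphi)+e^{-t}\big),\qquad\Gamma=\mathsf L_n.$$
The variances $V_j=\operatorname{Var}_\pi(P_S^j\varphi)$ therefore satisfy $V_{j+1}\le(1-1/\Gamma)V_j+e^{-t}$. Hence
$$V_j\le(1+\Gamma)e^{-t}\qquad\text{for }j\ge\Gamma t.\tag{B.2}$$

Now start the chain at a point $x$ satisfying (B.1). By (A.4), its acceptance probability is at least $a=1/\mathsf L_n$. The first acceptance occurs within $\lceil t/a\rceil$ steps, except with probability at most $e^{-t}$. The accepted point is independent of this time, and its density at $y$ is at most
$$\frac{\|q_S\|_\infty}{a\,\pi(x)}\,\pi(y)\le n^{c+1}\pi(y).$$
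For $\ell_n=\lceil t/a\rceil+\lceil\Gamma t\rceil$ and large $n$, we conclude that
$$|P_S^{\ell_n}\varphi(x)-\pi(\varphi)|\le2e^{-t}+n^{c+1}\big((1+\Gamma)e^{-t}\big)^{1/2}\le n^{-2}.\qquad∎$$

### B.3 Proof of Theorem 5

**§ Step 1: Confinement.** The sets
$$G_u=\{x:\ |x|\le(\log u)^{2K},\ \pi(x)\ge u^{-2D-3}\}$$
increase to $\mathbb R^d$ as $u\to\infty$. By Assumption 2(b), for large $u$,
$$\pi(G_u^c)\le e^{-(\log u)^2}+C(\log u)^{2Kd}u^{-2D-3}\le u^{-2D-2}.$$

Take $\delta,n_0,E$ as in Theorem 4. For a large constant $H$, let $\tau$ be the first $k$ with $X_k\notin G_{Hk}$. Then $\mathbb P(\tau\le n_0)\to0$ as $H\to\infty$. On $\{\tau>n\}$,
$$|M_n|+\|S_n\|\le\|S_1\|+5(\log Hn)^{4K}\le Hn.$$
Theorem 4 therefore gives
$$\mathbb P(E,\ n_0<\tau<\infty)\le\sum_{n\ge n_0}C(Hn^2)^D(Hn)^{-2D-2}\le CH^{-2}.$$
If $\tau=\infty$, then $X_n\in G_{n^2}$ for all $n\ge H$. Letting $H\to\infty$ and then $\delta\to0$, we find that almost surely $X_n\in G_{n^2}$ for all large $n$. In particular, eventually $|X_k|,|M_k|,\|S_k\|\le\mathsf L_n$ for all $k\le2n$.

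**§ Step 2: Non-collapse.** Apply Lemma 2(ii) with $R=\Lambda=\mathsf L_n$. It gives $\ell\le\mathsf L_n$ and a decreasing threshold $\lambda_0(n)=1/\mathsf L_n$. By Step 1 and Theorem 2, (4) holds almost surely for all large dyadic $n$.

The determinant cannot double forever while staying below this threshold. So $\det S_{2n}\ge(\lambda_0(n)/2)^d$ at some large dyadic time. By (4) and the monotonicity of $\lambda_0$, this persists at all later dyadic times. Then (6) gives $\|S_n^{-1}\|\le\mathsf L_n$ eventually.

Thus there is a deterministic $c$ such that, almost surely for all large $n$, every pair $(X_k,S_k)$ with $k\le n+1$ satisfies (B.1). It follows that $\zeta_k\le\mathsf L_n$ for $k\le n$, and (A.1) gives
$$\Delta(S_k,S_{k+1})\le C(1+\zeta_k^2)/k\le\mathsf L_n/k.\tag{B.3}$$
Below, $\ell=\ell_n$ is given by Lemma 3 for this $c$.

**§ Step 3: The Last Iterate.** With probability tending to one, $z_{n-\ell}\le(n-\ell)^{2/5}$ and $(X_{n-\ell},S_{n-\ell})$ satisfies (B.1). On this event, Theorem 1 and Lemma 3 give
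$$\|\operatorname{law}(X_n\mid\mathcal F_{n-\ell})-\pi\|_{\rm TV}\le Cn^{-1/10}+n^{-2}.$$
Taking expectations proves (ii).

**§ Step 4: Averages.** Let $|\varphi|\le1$ and $\pi(\varphi)=0$. We allow $\varphi$ to depend deterministically on $n$. Put $u_S=\sum_{j=0}^{\ell-1}P_S^j\varphi$. Then
$$\varphi=u_S-P_Su_S+P_S^\ell\varphi,\qquad\|u_S\|_\infty\le\ell,\qquad\|u_S-u_{S'}\|_\infty\le\ell^2\Delta(S,S').$$
With the martingale differences $\eta_k=u_{S_k}(X_{k+1})-P_{S_k}u_{S_k}(X_k)$, we can write
$$\sum_{k\le n}\varphi(X_k)=\sum_{k\le n}\eta_k+u_{S_1}(X_1)-u_{S_n}(X_{n+1})+\sum_{k<n}(u_{S_{k+1}}-u_{S_k})(X_{k+1})+\sum_{k\le n}P_{S_k}^\ell\varphi(X_k).$$
By (B.3) and Lemma 3, almost surely
$$\sum_{k\le n}\varphi(X_k)=\sum_{k\le n}\eta_k+O(\mathsf L_n).\tag{B.4}$$
Apply (A.2) with lag one to $u_{S_k}(X_{k+1})/\ell$. After centering and scaling, we obtain, for any deterministic sequence of measurable functions with $\|\varphi_n\|_\infty\le\mathsf L_n$,
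$$\mu_n(\varphi_n)-\pi(\varphi_n)=O(n^{-1/2}\mathsf L_n)\quad\text{almost surely.}\tag{B.5}$$

For $\varphi$ of polynomial growth, take $\varphi_n=\varphi\mathbf 1_{B_R}$ with $R=\mathsf L_n$ large enough. By Step 1, eventually $\mu_n(\varphi_n)=\mu_n(\varphi)$. By Assumption 2(b) and Cauchy–Schwarz, $|\pi(\varphi_n)-\pi(\varphi)|\le1/n$. This proves the bound in (i) for $\mu_n(\varphi)$, and in particular for $M_n$. Finally,
$$nS_n=S_1+\sum_{k<n}(X_{k+1}-M_k)(X_{k+1}-M_k)^\top .$$
Replacing $M_k$ by $m$ changes the $k$th term by $O(k^{-1/2}\mathsf L_n)$. The bound for $S_n$ thus follows from the one for quadratic $\varphi$.

**§ Step 5: Fluctuations.** Fix $|\varphi|\le1$ with $\pi(\varphi)=0$. The conditional variance of $\eta_k$ is $v_{S_k}(X_k)$, where $v_S=P_S(u_S^2)-(P_Su_S)^2$. We have $\|v_\Sigma\|_\infty\le\ell^2$ and $\|v_S-v_\Sigma\|_\infty\le C\ell^3\Delta(S,\Sigma)$. Since $\Sigma\succ0$, part (i), (A.1) and (B.5) give
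$$\frac1n\sum_{k\le n}v_{S_k}(X_k)-\pi(v_\Sigma)\to0\quad\text{almost surely.}$$

By (B.2), $\|P_\Sigma^j\varphi\|_{L^2(\pi)}$ decays faster than any power of $j$. Hence $u_\Sigma$ converges in $L^2(\pi)$ to $u=\sum_{j\ge0}P_\Sigma^j\varphi$, and
$$\pi(v_\Sigma)\to\pi(u^2)-\pi\big((u-\varphi)^2\big)=\sigma^2<\infty.$$
The increments $\eta_k/\sqrt n$ are bounded by $2\ell/\sqrt n\to0$. The sum of their conditional variances converges almost surely to the constant $\sigma^2$. The central limit theorem for martingale arrays [13, Corollary 3.1], together with (B.4), proves (iii). ∎

### B.4 Proof of Proposition 1

A convex function of polynomial growth has subgradients of polynomial growth, so Assumption 2(a) holds in Example 1. In Example 2 it holds by hypothesis. A Poincaré inequality holds for every log-concave probability density [8]. It also holds when $f\in C^2$ satisfies $\langle x,\nabla f(x)\rangle\ge\alpha|x|$ outside a ball for some $\alpha>0$ [4]. As noted in Section 4.1, this gives (b) and (c).

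In Example 3, let $\Phi$ be the polynomial map and $\gamma$ the standard Gaussian law. The Jacobian determinant of $\Phi$ is constant, since its reciprocal is also a polynomial. So $f$ is a polynomial, which gives (a), and the Gaussian tails give (b).

The law $\gamma$ conditioned on a ball has Poincaré constant at most one [9]. Centering $\varphi\circ\Phi$ at its conditional mean on $B_t$, we get
$$\operatorname{Var}_\pi\varphi\le\sup_{B_t}\|\nabla\Phi\|^2\int|\nabla\varphi|^2d\pi+4\gamma(B_t^c)\|\varphi\|_\infty^2.$$
The supremum grows polynomially in $t$, and $4\gamma(B_t^c)\le e^{-t}$ for large $t$. This is (c). ∎
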